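\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ts}{\theta_*}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Critical exponents for breakpoint tests that are uniform over the locally stationary wavelet model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Cho and Fryzlewicz segment a time series by comparing a mean-normalised CUSUM of its wavelet periodogram with a threshold that does not use the dependence in the data. We ask how large such a threshold must be to protect against every stationary Gaussian process in the Locally Stationary Wavelet model. For any compactly supported orthonormal wavelet, any fixed scale and balanced splits of a sample of length $T$, the worst-case order of the statistic is exactly $T^{\ts}$, where $\ts<1/2$ is computed from two eigenvalues of finite matrices. The exponent is zero only for the Haar wavelet, for which we find least favourable processes and exact asymptotic critical values. For Daubechies wavelets it tends to $1/2$ with the order. Part of this loss is unavoidable. For a single breakpoint in the middle third of the sample, no test detects relative jumps in the expected periodogram uniformly at a polynomial rate faster than $T^{-(1-\chi)/2}$, where $\chi$ is a Chernoff exponent of the filter. We construct tests that attain every slower polynomial rate when the low-pass filter vanishes only at frequency $\pi$, as all Daubechies filters do. For every wavelet but Haar, $0<\chi<2\ts$.

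\vspace{10pt}\noindent\textbf{keywords:} breakpoint detection, least favourable spectrum, locally stationary wavelet model, minimax testing, transfer operator, wavelet periodogram.

\section{Introduction}

A test for a change in second-order structure has to tell a real change from the slow fluctuations that a strongly dependent stationary series produces by itself. Wavelets are popular for this task because they tend to weaken dependence, and smoother wavelets are usually expected to weaken it more.

Cumulative sum (CUSUM) tests for the variance of independent observations were developed by Incl\'an and Tiao (1994). For squared wavelet coefficients, the variance of a partial sum involves the sum of their squared autocorrelations (Percival (1995)). Kouamo, Moulines and Roueff (2010) estimated this quantity and obtained a pivotal limit for each fixed process with a sufficiently smooth spectrum. Cho and Fryzlewicz (2012), referred to below as CF, did not estimate it. Working in the Locally Stationary Wavelet (LSW) model of Nason, von Sachs and Kroisandt (2000), they divided the CUSUM by the local mean of the periodogram and compared the ratio with $\tau T^\theta\sqrt{\log T}$. They recommended $\theta=0.251$ and chose $\tau$, scale by scale, from simulated autoregressions. The approach was extended by Cho and Fryzlewicz (2015) and by Korkas and Fryzlewicz (2017). In this literature the guarantees involve constants that depend on the autocorrelations of the process at hand.

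A threshold that ignores the dependence is meant to serve for the whole model, and it is natural to ask whether it can. We have not found this question in the literature. Over all stationary processes the answer is clearly negative, since the wavelet coefficients may then be almost periodic. An LSW spectrum, however, is a positive combination of the squared gains of the wavelets themselves, so the answer is a property of the wavelet.

We answer the question for Gaussian processes, at a fixed scale, and for the test that decides the first split in the algorithm of CF. There are three findings.

First, the worst-case null order of the statistic is $T^{\ts}$ for an explicit $\ts$, which vanishes for the Haar wavelet and for no other compactly supported orthonormal wavelet. With Haar, which CF used in their simulations, a constant threshold suffices and we find the best one. With the Daubechies wavelet with five vanishing moments, and with all those of high enough order, the worst-case probability of a false first split at $\theta=0.251$ tends to one.

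Second, no other normalisation can remove the loss entirely. Consider a single breakpoint in the middle third of the sample, confined to wavelets no longer than $T/6$. For any wavelet but Haar, every test needs a relative jump in the expected periodogram that exceeds $T^{-1/2}$ by a power of $T$.

Third, we determine that power when the low-pass filter vanishes only at frequency $\pi$. It is attained by a new test and is strictly smaller than the power lost by the CUSUM. Within this class of filters, the CUSUM therefore has the optimal exponent if and only if the wavelet is Haar.

Our tools come from the regularity theory of scaling functions. The transfer operators used below appear in Herv\'e (1995), Cohen and Daubechies (1996) and Fan and Lau (1998), and Lemma \ref{lem:pf} is a version of the Perron--Frobenius statements used there. The normalisation in Appendix B is that of Keane (1972). That such operators have a degenerate pressure only for coboundaries is a classical principle (Parry and Pollicott (1990)); Nielsen (2026) recently used a matrix analogue to separate Daubechies from Haar wavelet packets. For high orders we rely on a theorem of Lau and Sun (2000). What we add is the statistical theory: the uniform bounds, the two critical exponents and the optimal test.

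Section \ref{sec:lsw} sets out the model and the statistic. Section \ref{sec:main} states the general results, and Section \ref{sec:choice} works them out for Haar and Daubechies wavelets. The proofs are in the Appendix.

\section{Locally stationary wavelet time series}
\label{sec:lsw}

We write $\int f$ for the mean of a $2\pi$-periodic function, $\|f\|^2=\int|f|^2$, and $\wh f(k)$ for its Fourier coefficients. A \emph{polynomial} is a real trigonometric polynomial. Scales are positive, so our scale $j$ is the scale $-j$ of CF.

A \emph{wavelet} is given by a finite real low-pass filter whose scaling function $\phi$ has orthonormal integer translates. The squared gain $m$ of the filter satisfies $m(0)=2$ and $m(\omega)+m(\omega+\pi)=2$, and it factorises as
\[
m(\omega)=2\cos^{2N}(\omega/2)\,w(\omega).
\]
Here $N\ge1$ is the number of vanishing moments, and $w\ge0$ is an even polynomial with $w(0)=1$ and $w(\pi)>0$. The Haar wavelet is the case $N=1$, $w\equiv1$. The discrete wavelet $\psi_j$ is supported on $\{0,\ldots,L_j-1\}$, where $L_j$ is of order $2^j$. It has unit norm and squared gain
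\[
F_j(\omega)=m(2^{j-1}\omega+\pi)\prod_{k=0}^{j-2}m(2^k\omega).
\]

\begin{defn}
A Gaussian LSW process has the form
\[
X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}S_j(k)^{1/2}\,\psi_{j,t-k}\,\xi_{j,k},
\]
with independent standard normal $\xi_{j,k}$. Let $\cS$ be the set of non-negative sequences $S=(S_j)$ with $0<\sum_jS_j<\infty$. For $S\in\cS$, $\pr_S$ is the law of the stationary process with $S_j(k)=S_j$. Its spectral density is $f_S=\sum_jS_jF_j$.
\end{defn}

We write $e_j\in\cS$ for the spectrum with unit power at scale $j$ and none elsewhere. Fix a scale $i$ and suppose that $X_0,\ldots,X_{T+L_i-2}$ are observed. The wavelet periodogram, computed with the wavelet of the model, is
\[
I_t=\Big(\sum_sX_s\psi_{i,s-t}\Big)^2,\qquad 0\le t<T.
\]
Its mean under $\pr_S$ is $\beta(S)=\int F_if_S$. With $\bar I=T^{-1}\sum_tI_t$, put
\[
Y_b=\sqrt{\frac{T}{b(T-b)}}\Big(\sum_{t<b}I_t-b\bar I\Big),\qquad
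R_T=\max_{uT\le b\le(1-u)T}\frac{|Y_b|}{\bar I}.
\]
The number $u\in(0,1/6)$ is fixed; it equals $1/(1+c^2)$ for the balance constant $c$ of CF. Their algorithm makes a first split at scale $i$, before any post-processing, exactly when $R_T>\tau T^\theta\sqrt{\log T}$.

\begin{defn}
\label{def:alt}
The class $\cA_T(\delta)$ consists of the processes with $S_j(k)=S_j^-$ for $k<\eta$ and $S_j(k)=S_j^+$ for $k\ge\eta$, where $S^\pm\in\cS$, $T/3\le\eta\le2T/3$, $S_j^-=S_j^+$ whenever $L_j>T/6$, and
\[
|\beta(S^+)-\beta(S^-)|\ge\delta\max\{\beta(S^-),\beta(S^+)\}.
\]
A sequence of tests \emph{attains} the exponent $\gamma>0$ if its largest rejection probability over $\cS$ and its largest acceptance probability over $\cA_T(T^{-\gamma})$ both tend to zero.
\end{defn}

The condition on $L_j$ ensures that the change is completed within the sample. The stretches $t<T/3$ and $t\ge5T/6$ then have the stationary laws of $S^-$ and $S^+$, respectively. CF also bound the absolute size of the jumps. That bound can be met in all our constructions by multiplying the processes by a constant.

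\section{Critical exponents}
\label{sec:main}

\subsection{Two exponents of a wavelet}

A coarse-scale wavelet leaks some power into the band seen at scale $i$. The shape of the leak is governed by the products $W_n(\omega)=\prod_{k=0}^{n-1}w(2^k\omega)$. For $q>0$, let $\lambda_q=\limsup_n(\int W_n^q)^{1/n}$, and define
\[
\ts=\frac12\log_2\frac{\lambda_2}{\lambda_1^2},\qquad
\chi=\sup_{0<q\le1}\log_2\frac{\lambda_1^q}{\lambda_q}.
\]
Both are non-negative, and neither depends on $i$. The second is a rate of Chernoff (1952) information between the uniform density and the density proportional to $W_n$. For $q=1,2$, Lemma \ref{lem:pf} identifies $\lambda_q$ as the eigenvalue with a positive eigenfunction of
\[
\cL_qf(x)=\frac12\sum_{y:\,2y=x}w(y)^qf(y),
\]
where $x$ and $y$ are taken modulo $2\pi$. This operator acts on the polynomials of degree at most $q\deg w$, so $\ts$ can be computed from two finite matrices.

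\subsection{Size of a universal threshold}

\begin{thm}
\label{thm:null}
There are constants $C$ and $T_0$, depending only on the wavelet, $i$ and $u$, such that for $T\ge T_0$ and $x>0$,
\[
\sup_{S\in\cS}\pr_S(R_T>xT^{\ts})\le Cx^{-4},\qquad
\inf_{S\in\cS}\pr_S(R_T\le xT^{\ts})\le Cx^{1/3}.
\]
Consequently, for every $\tau>0$, $\sup_{S\in\cS}\pr_S(R_T>\tau T^\theta\sqrt{\log T})$ tends to $0$ if $\theta\ge\ts$ and to $1$ if $\theta<\ts$.
\end{thm}

\begin{thm}
\label{thm:haar}
For the Haar wavelet, $\chi=\ts=0$. For every other wavelet,
\[
0<\chi<2\ts<1.
\]
\end{thm}

Thus Haar is the only wavelet for which a constant or logarithmic threshold controls the size over all of $\cS$. For the others, the lower bound comes from $S=e_j$ with $2^j$ a small fraction of $T$. This process changes with $T$, so there is no conflict with consistency statements for a fixed process. What the theorems show is that, unless the model is restricted, the worst case over it is not captured by any constant $\tau$ when $\theta<\ts$.

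\subsection{Detectable jumps}

A large threshold costs power. The next result gives that cost and says how much of it any test must bear.

\begin{thm}
\label{thm:power}
The following hold in the sense of Definition \ref{def:alt}.
\begin{itemize}
\item[(a)] Tests that reject when $R_T>c_T$, for a deterministic $c_T$, can attain every $\gamma<1/2-\ts$ and cannot attain any $\gamma>1/2-\ts$.
\item[(b)] No sequence of tests based on the observations attains any $\gamma>(1-\chi)/2$.
\item[(c)] If $w$ has no real zeros, then every $\gamma<(1-\chi)/2$ is attained.
\end{itemize}
\end{thm}

Part (b) covers tests that estimate the long-run variance, use all scales or use the full likelihood. The test in (c) compares two estimates of $\beta$ taken from the ends of the sample. Each replaces the gain $F_i$ by a signed weight that is small at the frequencies where the leak is concentrated, yet is exactly unbiased for every $S\in\cS$. We do not settle the boundary values of $\gamma$, nor whether (c) holds when $w$ has real zeros.

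\section{Choice of $\theta$ and $\tau$}
\label{sec:choice}

\noindent\textbf{(A) The Haar wavelet.}
Here the worst case can be found exactly. With $n=2^{i-1}$, let
\[
\kappa_i=\frac{151n^6+70n^4+49n^2+45}{18n(2n^2+1)^2}.
\]

\begin{thm}
\label{thm:const}
For the Haar wavelet, the sum of the squared autocorrelations of the scale-$i$ coefficients has maximum $\kappa_i$ over $\cS$. It is attained at $S=e_j$ for every $j\ge i+2$. For a standard Brownian bridge $\mathbb B$ and every $x>0$,
\[
\lim_{T\to\infty}\sup_{S\in\cS}\pr_S\big(R_T>x\sqrt{2\kappa_i}\big)
=\pr\Big(\sup_{u\le s\le1-u}\frac{|\mathbb B(s)|}{\sqrt{s(1-s)}}>x\Big).
\]
\end{thm}

The first four values of $\kappa_i$ are $35/18$, $1225/324$, $8.127$ and $16.640$, the last two rounded. For this first test, simulation from trial processes can therefore be replaced by one Brownian quantile.

\medskip
\noindent\textbf{(B) Daubechies wavelets.}
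For the wavelet with $N$ vanishing moments, in its extremal-phase or least-asymmetric form,
\[
w(\omega)=P_N(\sin^2(\omega/2)),\qquad P_N(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k.
\]
Thus $w\ge1$, and all of Theorem \ref{thm:power} applies.

\begin{prop}
\label{prop:daub}
For $N=2$, $\ts=\frac12\log_2\{(5+3\sqrt{17})/16\}\approx0.059$. For $N=5$, $\ts>0.288$. As $N\to\infty$, $\ts=1/2-O(1/N)$ and $\chi\to1$.
\end{prop}

The choice $\theta=0.251$ is therefore uniformly safe for $N=1,2$, and it is unsafe for $N=5$ and for all large $N$. The same failure occurs for any fixed $\theta<1/2$ once $N$ is large. Moreover, for any fixed $\gamma>0$ and all large $N$, no test at all attains $\gamma$. Smoother wavelets leak less, but their leak is concentrated on fewer frequencies, and a statistic that is invariant to rescaling responds to the concentration.

\appendix

\section{The proof of Theorem \ref{thm:null}}

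Throughout, $\lesssim$ and $\asymp$ hide constants that do not depend on $T$, $S$ or the running scale indices. Lemma \ref{lem:pf} gives the growth of the products $W_n$. Lemma \ref{lem:trunc} turns this into a bound on autocovariances that is uniform in $S$, and Lemma \ref{lem:max} turns that into a bound on $R_T$.

Let $\nu_n(x)$ be the number of points $y$ with $2^ny=x$ and $W_n(y)>0$.

\begin{lem}
\label{lem:pf}
We have $\min_x\nu_n(x)\to\infty$. For $q\in\{1,2\}$ there is a strictly positive polynomial $h_q$ with $\cL_qh_q=\lambda_qh_q$. For fixed non-zero polynomials $f,g\ge0$,
\[
\int f(\omega)W_n(\omega)^qg(2^n\omega)\asymp\lambda_q^n,\qquad n\ge0.
\]
\end{lem}

\noindent\textbf{Proof.}
Since $m(y)+m(y+\pi)=2$, every point has a preimage under doubling at which $w>0$. So $\nu_n(x)$ is non-decreasing in $n$. If it were bounded, there would be an infinite sequence with $2x_{k+1}=x_k$ and $w(x_k+\pi)=0$ for all $k$. As $w$ has finitely many zeros, the sequence would contain a cycle of the doubling map. On this cycle $m=2$, and the cycle is not $\{0\}$ because $w(\pi)>0$. Cohen's criterion says that no such cycle exists when the translates of $\phi$ are orthonormal (Daubechies (1992), Section 6.3). Hence $\nu_n(x)\to\infty$. The sets $\{x:\nu_n(x)>k\}$ are open and increase with $n$, so the divergence is uniform by compactness.

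We have $\cL_q^nf(x)=2^{-n}\sum_{2^ny=x}W_n(y)^qf(y)$. Therefore $\cL_q^nf>0$ everywhere once $\min_x\nu_n(x)$ exceeds the number of zeros of $f$.

Apply Brouwer's theorem to $f\mapsto\cL_qf/\int\cL_qf$ on the non-negative polynomials of degree at most $q\deg w$ and mean one. This gives an eigenfunction $h_q\ge0$ with an eigenvalue $\lambda>0$, and $h_q>0$ by the previous paragraph. Comparing with $h_q$, we get $\cL_q^nf\asymp\lambda^n$ uniformly on the circle for large $n$. The integral in the statement equals $\int g\,\cL_q^nf$, and it is positive for every $n$. Taking $f=g=1$ shows that $\lambda=\lambda_q$. \hfill$\square$

\medskip
Define
\[
\Delta(\omega)=\sin^{2N}(\omega/2),\qquad V(\omega)=\Delta(\omega)m(\omega+\pi),\qquad U=F_i/\Delta,
\]
\[
M_n=W_n/\lambda_1^n,\qquad Q_n(\omega)=M_n(\omega)V(2^n\omega),\qquad \alpha=2\cdot4^{-N}\lambda_1.
\]
The function $U$ is a non-negative polynomial, since $m(x+\pi)=2\Delta(x)w(x+\pi)$ and $\Delta(\omega)$ divides $\Delta(2^{i-1}\omega)$. Put $\Phi_n(\omega)=2^{-n}\prod_{k<n}m(2^k\omega)$. The double-angle formula gives
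\begin{equation}
\label{eq:fact}
\Delta(\omega)\Phi_n(\omega)=4^{-Nn}W_n(\omega)\Delta(2^n\omega),\qquad
\Delta F_{n+1}=\alpha^nQ_n.
\end{equation}
Also $Q_{n+k}(\omega)=M_n(\omega)Q_k(2^n\omega)$. By Lemma \ref{lem:pf},
\begin{equation}
\label{eq:orders}
\int Q_n\asymp\int UQ_n\asymp1,\qquad \|UQ_n\|\asymp\|UM_n\|\asymp2^{\ts n}.
\end{equation}
With $\mu_n=\alpha^nS_{n+1}$, it follows that
\begin{equation}
\label{eq:mix}
\Delta f_S=\sum_{n\ge0}\mu_nQ_n,\qquad \beta(S)=\sum_{n\ge0}\mu_n\int UQ_n\asymp\sum_{n\ge0}\mu_n.
\end{equation}

\begin{lem}
\label{lem:trunc}
Let $P$ be a polynomial, and suppose that $\deg P$ and $T$ are at most $C_02^n$. Then, for every $S\in\cS$,
\[
\sum_{|k|<T}\big|\wh{P\Delta f_S}(k)\big|^2\le C\beta(S)^2\max_{0\le l\le n}\|PM_l\|^2,
\]
where $C$ depends only on $C_0$, $i$ and the wavelet.
\end{lem}

\noindent\textbf{Proof.}
By (\ref{eq:mix}) and Minkowski's inequality, it suffices to prove the bound with $\Delta f_S$ replaced by $Q_l$ and $\beta(S)$ by $1$. For $l\le n$, use Parseval's identity and $Q_l\lesssim M_l$. For $l>n$,
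\[
\wh{PQ_l}(k)=\sum_r\wh Q_{l-n}(r)\,\wh{PM_n}(k-2^nr).
\]
Since $\deg(PM_n)\lesssim2^n$, only a bounded range of $r$ contributes when $|k|<T$. Moreover $|\wh Q_{l-n}(r)|\le\int Q_{l-n}\lesssim1$. A second use of Minkowski's inequality gives the result. \hfill$\square$

\medskip
Let $\rho$ be the autocorrelation function of the scale-$i$ coefficients under $\pr_S$, and let $v_T(S)=\sum_{|k|<T}\rho(k)^2$. The $\rho(k)$ are the Fourier coefficients of $U\Delta f_S/\beta(S)$. Lemma \ref{lem:trunc} with $P=U$ and $2^n\asymp T$, together with (\ref{eq:orders}), gives
\begin{equation}
\label{eq:v}
\sup_{S\in\cS}v_T(S)\lesssim T^{2\ts}.
\end{equation}

\begin{lem}
\label{lem:max}
For all $S\in\cS$ and $x>0$, $\pr_S\big(R_T>x\sqrt{v_T(S)}\big)\lesssim x^{-4}$.
\end{lem}

\noindent\textbf{Proof.}
Write $v=v_T(S)$, $\beta=\beta(S)$ and $Z_b=\sum_{t<b}(I_t/\beta-1)$. The covariance of $I_s/\beta$ and $I_t/\beta$ is $2\rho(s-t)^2$. A centred Gaussian quadratic form has fourth moment at most 15 times its squared variance. Hence
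\begin{equation}
\label{eq:fourth}
\var(Z_{b'}-Z_b)\le2|b'-b|v,\qquad \E(Z_{b'}-Z_b)^4\le60(b'-b)^2v^2.
\end{equation}
Each $[0,b)$ is a disjoint union of dyadic intervals of distinct lengths, and $[0,T)$ contains at most $T2^{-k}$ dyadic intervals of length $2^k$. Therefore
\[
\big(\E\max_bZ_b^4\big)^{1/4}\le\sum_{k:\,2^k\le T}(60\,T2^kv^2)^{1/4}\lesssim\sqrt{Tv}.
\]
On $\{|Z_T|\le T/2\}$ we have $\bar I\ge\beta/2$, so $R_T\lesssim T^{-1/2}\max_b|Z_b|$. The probability in the statement is thus $\lesssim x^{-4}+v^2/T^2$. Finally, $R_T\lesssim\sqrt T$ always, so the probability is zero unless $v^2/T^2\lesssim x^{-4}$. \hfill$\square$

\medskip
The first inequality of Theorem \ref{thm:null} follows from Lemma \ref{lem:max} and (\ref{eq:v}).

For the second, take $S=e_j$, where $j$ is the largest scale with $L_i+L_j\le T/8$. Then $2^j\asymp T$, and $\rho(k)=0$ for $|k|>T/8$. By (\ref{eq:orders}),
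\[
\sum_k\rho(k)^2=\|UQ_{j-1}\|^2\Big/\Big(\int UQ_{j-1}\Big)^2\asymp T^{2\ts}.
\]
For $b=\lfloor T/2\rfloor$, write $Y_b=\sum_ta_tI_t$. When $|k|\le T/8$ and $T$ is large,
\[
\sum_ta_ta_{t+k}=1-3|k|/T+O(1/T)\ge1/2.
\]
Hence $\E Y_b^2\ge\beta^2\sum_k\rho(k)^2\gtrsim\beta^2T^{2\ts}$. The inequality of Carbery and Wright (2001) states that $\pr\{|Y|\le\epsilon(\E Y^2)^{1/2}\}\le C\sqrt\epsilon$ for any non-zero algebraic polynomial $Y$ of degree two in Gaussian variables, with an absolute constant $C$. Combining it with Markov's inequality,
\[
\pr_S(R_T\le xT^{\ts})\le\pr_S(\bar I>x^{-1/3}\beta)+\pr_S(|Y_b|\le x^{2/3}\beta T^{\ts})\lesssim x^{1/3}.
\]
The last assertion of the theorem follows on taking $x=\tau T^{\theta-\ts}\sqrt{\log T}$. \hfill$\square$

\section{The proof of Theorem \ref{thm:haar}}

For Haar, $w\equiv1$ and every $\lambda_q$ equals one. In general, let $h=h_1$ and
\[
g(y)=\frac{w(y)h(y)}{\lambda_1h(2y)},\qquad G_n(y)=\prod_{k<n}g(2^ky)=M_n(y)\frac{h(y)}{h(2^ny)}.
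\]
Then $G_n\asymp M_n$ and $g(y)+g(y+\pi)=2$. It follows that the numbers $2^{-n}G_n(y)$, taken over the solutions of $2^ny=x$, sum to one. The sequence
\[
a_n(q)=\max_x2^{-n}\sum_{2^ny=x}G_n(y)^q
\]
is submultiplicative and dominates $\int G_n^q$. Hence, for each $n\ge1$,
\begin{equation}
\label{eq:sub}
\lambda_q/\lambda_1^q\le a_n(q)^{1/n}.
\end{equation}

\emph{The bound $2\ts<1$.} Choose $n$ with $\min_x\nu_n(x)\ge2$. At least two of the numbers $2^{-n}G_n(y)$ are then positive, so their squares sum to less than one. By continuity in $x$, $a_n(2)<2^n$, and (\ref{eq:sub}) gives $\lambda_2<2\lambda_1^2$.

\emph{If $g\equiv1$, the wavelet is Haar.} In this case $w(y)=\lambda_1h(2y)/h(y)$, and putting $y=0$ gives $\lambda_1=1$. The infinite product for the Fourier transform of $\phi$ telescopes to
\[
|\wh\phi(\xi)|^2=\prod_{k\ge1}\frac{m(2^{-k}\xi)}2=\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^{2N}\frac{h(\xi)}{h(0)}.
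\]
Orthonormality means $\sum_k|\wh\phi(\xi+2\pi k)|^2=1$, that is,
\[
h(\xi)\sum_{k\in\mathbb Z}\Big(\frac{\sin(\xi/2)}{\xi/2+\pi k}\Big)^{2N}=h(0).
\]
The Fourier coefficients of the sum are the integer values of the centred B-spline of order $2N$, so the sum is a polynomial of degree exactly $N-1$. Degrees add under multiplication. Thus $N=1$ and $h$ is constant, whence $w\equiv1$.

\emph{If $g\not\equiv1$, then $\chi>0$.} By Jensen's inequality, $2^{-n}\sum_{2^ny=x}G_n(y)^{1/2}\le1$, with equality only if $G_n=1$ at all $2^n$ solutions. In that case, averaging $G_n(y)=g(y)G_{n-1}(2y)$ over $y$ and $y+\pi$ gives $G_{n-1}(2y)=1$. So $g=1$ at all these points. But $g$ is analytic and takes the value one only finitely often. Hence $a_n(1/2)<1$ for large $n$, and (\ref{eq:sub}) gives $\lambda_{1/2}<\lambda_1^{1/2}$.

\emph{Comparison of $\chi$ and $\ts$.} For $0<q\le1$, H\"older's inequality gives $\lambda_1^{2-q}\le\lambda_q\lambda_2^{1-q}$. Jensen's inequality gives $\lambda_q\ge\exp(q\int\log w)$, and $\int\log w$ is finite. So there is a finite $C$ with
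\[
\log_2(\lambda_1^q/\lambda_q)\le\min\{2\ts(1-q),\,Cq\}.
\]
If $\chi>0$, this forces $\ts>0$. The supremum of the right side is then strictly less than $2\ts$. \hfill$\square$

\section{The proof of Theorem \ref{thm:power}}

We prove (b) first, then (a), then (c).

\subsection{The lower bound (b)}

We hide a jump at one coarse scale in a background to which many scales contribute. Observe that $\Phi_{k-1}-\Phi_k=2^{-k}F_k$, and that $\int\Phi_k=2^{-k}$ because $\Phi_0=1$ and $\int F_k=1$. Hence $\Phi_l=\sum_{k>l}2^{-k}F_k$ almost everywhere, so each $\Phi_l$ is the spectral density of a member of $\cS$.

Let $n$ be the largest integer with $L_{n+1}\le T/6$, so that $2^n\asymp T$. Define $S\in\cS$ by
\[
f_S=\alpha^{-n}F_{n+1}+\sum_{l=0}^n(2/\alpha)^l\Phi_l.
\]
By (\ref{eq:fact}),
\begin{equation}
\label{eq:back}
\Delta(\omega)f_S(\omega)=Q_n(\omega)+\sum_{l=0}^nM_l(\omega)\Delta(2^l\omega),
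\end{equation}
and Lemma \ref{lem:pf} gives $\beta(S)\asymp n$. For the alternative take $\eta=\lceil T/2\rceil$, $S^-=S$ and $S^+=S+\epsilon\alpha^{-n}e_{n+1}$, with $\epsilon=C_1nT^{-\gamma}$. Then $\beta(S^+)-\beta(S^-)=\epsilon\int UQ_n\asymp\epsilon$. So this process lies in $\cA_T(T^{-\gamma})$ when the constant $C_1$ and $T$ are large enough.

Let $\Sigma$ be the null covariance matrix of the observations. Under the alternative it becomes $\Sigma+\epsilon\Gamma\Gamma^\top$, where $\Gamma_{t,k}=\alpha^{-n/2}\psi_{n+1,t-k}$ and $\eta\le k\le T+L_i-2$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the Kullback--Leibler divergence of the alternative from the null is at most
\[
\tfrac14\epsilon^2\|\Gamma^\top\Sigma^{-1}\Gamma\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm.

Put $\zeta=\alpha^{-n}F_{n+1}/f_S\le1$. For vectors $x$ and $z$ with discrete Fourier transforms $\wt x$ and $\wt z$, the Parseval identity and the Cauchy--Schwarz inequality give
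\[
(x^\top\Gamma z)^2\le\int|\wt x|^2f_S\cdot\int|\wt z|^2\zeta=x^\top\Sigma x\int|\wt z|^2\zeta.
\]
Maximising over $x$ shows that $\Gamma^\top\Sigma^{-1}\Gamma$ is dominated, as a quadratic form, by the Toeplitz matrix with symbol $\zeta$. The Frobenius norm is monotone on non-negative definite matrices, and $\Gamma$ has at most $T$ columns for large $T$. The divergence is therefore at most $\epsilon^2T\int\zeta^2$.

Choose $\chi'<\chi$ with $2\gamma>1-\chi'$, and then $q\in(0,1]$ with $\lambda_q/\lambda_1^q<2^{-\chi'}$. Thus $\int M_k^q\lesssim2^{-\chi'k}$. Let $0\le l\le n$. On the set $2^{-l-1}\pi<|\omega|\le2^{-l}\pi$ we have $\Delta(2^l\omega)\ge2^{-N}$. Keeping only the $l$th term of the sum in (\ref{eq:back}), we obtain on this set
\[
\zeta(\omega)\le\frac{Q_{n-l}(2^l\omega)}{\Delta(2^l\omega)}\lesssim M_{n-l}(2^l\omega).
\]
Since $\zeta^2\le\zeta^q$ and $\chi'<1$,
\[
\int\zeta^2\lesssim2^{-n}+\sum_{l=0}^n2^{-l}\int M_{n-l}^q\lesssim2^{-\chi'n}.
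\]
The divergence is $O(T^{1-\chi'-2\gamma}\log^2T)$, which tends to zero. By Pinsker's inequality, the two error probabilities of any test sum to at least $1-o(1)$. \hfill$\square$

\subsection{The CUSUM test (a)}

Let $\gamma<1/2-\ts$, and take $c_T=T^\theta$ with $\ts<\theta<1/2-\gamma$. The size tends to zero by Theorem \ref{thm:null}. Under an alternative, write $\beta^\pm=\beta(S^\pm)$ and $b=\lceil uT\rceil$. Let $\bar I^-$ and $\bar I^+$ be the means of the first and last $b$ ordinates. These come from the two stationary stretches, so (\ref{eq:v}) and (\ref{eq:fourth}) give
\[
\bar I^\pm=\beta^\pm\{1+O_P(T^{\ts-1/2})\}
\]
uniformly over the alternatives. Also $\E\bar I\le\beta^-+\beta^+$, because $S_j(k)\le S_j^-+S_j^+$. Finally,
\[
Y_b+Y_{T-b}=\sqrt{Tb/(T-b)}\,(\bar I^--\bar I^+).
\]
Hence $R_T^{-1}=O_P(T^{\gamma-1/2})$ uniformly, and the power tends to one.

Now let $\gamma>1/2-\ts$. If $\ts=0$, then $\chi=0$ and (b) applies. Suppose that $\ts>0$. By Theorem \ref{thm:null}, a vanishing size requires $c_T\gtrsim T^{\ts}$. Consider the alternative with $S^-=e_1$ and $S^+=(1+2T^{-\gamma})e_1$, which lies in $\cA_T(T^{-\gamma})$ for large $T$. Let $I_t^0$ be the periodogram of the stationary process with spectrum $e_1$ and the same innovations. Except at a bounded number of times, $I_t$ equals $I_t^0$ or $(1+2T^{-\gamma})I_t^0$. Thus $\sum_t|I_t-I_t^0|=O_P(1+T^{1-\gamma})$. As $v_T(e_1)$ is bounded, Lemma \ref{lem:max} gives $R_T=O_P(1+T^{1/2-\gamma})=o_P(T^{\ts})$. The power tends to zero. \hfill$\square$

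\subsection{An optimal test (c)}

Assume $w>0$, and fix $\epsilon>0$ with $2\gamma<1-\chi-2\epsilon$. For an integer $\ell\ge1$, put
\[
Dy=2^\ell y,\qquad M=M_\ell,\qquad \cP f(x)=2^{-\ell}\sum_{Dy=x}f(y),\qquad \Lambda=2^{(\chi+2\epsilon)\ell}.
\]
We use three elementary facts: $\cP(f\cdot g\circ D)=g\,\cP f$; $\int\cP f=\int f$; and $\cP^kf$ is the constant $\int f$ when $f$ is a polynomial of degree less than $2^{k\ell}$.

Lemma \ref{lem:block} constructs weights for one block of $\ell$ scales. Lemma \ref{lem:weight} assembles them into an unbiased weight with small variance.

\begin{lem}
\label{lem:block}
For some $\ell$ there are strictly positive even polynomials $A$ and $B$ such that
\[
\cP(AM)=1,\qquad \cP B=1,\qquad \cP\{A^2(1+M^2)\}<\Lambda,\qquad \cP\{B^2(1+M^2)\}<\Lambda.
\]
\end{lem}

\noindent\textbf{Proof.}
As $\log w$ is smooth, the limit $p(q)=\lim_nn^{-1}\log\int M_n^q$ exists for all real $q$ and is analytic in $q$. This is the analyticity of the pressure for the doubling map; see Parry and Pollicott (1990, Chapter 4). The function $p$ is convex with $p(0)=p(1)=0$, so $\inf_{q\in\mathbb R}p(q)=-\chi\log2$.

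The G\"artner--Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6) now gives a large deviation lower bound for $\ell^{-1}\log M_\ell$ under the uniform distribution, with rate $\chi\log2$ at zero. In particular, for large $\ell$ the set $\{M>2^{-\epsilon\ell/4}\}$ has normalised measure at least $2^{-(\chi+\epsilon/4)\ell}$. Therefore
\[
\int\frac{M^2}{1+M^2}\gtrsim2^{-(\chi+\epsilon)\ell},\qquad \int\frac1{1+M^2}\gtrsim1,
\]
where the second bound follows from $\int M\lesssim1$ and Markov's inequality.

Since $\log w$ is Lipschitz,
\begin{equation}
\label{eq:dist}
M_\ell(y)\asymp M_\ell(y')\quad\text{whenever }|y-y'|\le2\pi2^{-\ell},
\end{equation}
with constants independent of $\ell$. So the functions $J=\cP\{M^2/(1+M^2)\}$ and $J'=\cP\{1/(1+M^2)\}$ are everywhere comparable to the two integrals above. For large $\ell$, both $1/J$ and $1/J'$ are less than $\Lambda$. The positive even functions
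\[
A_0=\frac{M}{(1+M^2)\,J\circ D},\qquad B_0=\frac1{(1+M^2)\,J'\circ D}
\]
then satisfy the four conditions; the left sides of the two inequalities equal $1/J$ and $1/J'$.

It remains to pass to polynomials. Let $A_*(y)=\lambda_1^\ell\prod_{k<\ell}2\cos^{2N}(2^{k-1}y)$. Then $A_*M=\prod_{k<\ell}m(2^k\cdot)$, so $\cP(A_*M)=1$. Take even polynomials $\wt A$ and $\wt B$ uniformly close to $A_0$ and $B_0$, and put
\[
A=\wt A+A_*\cdot\{1-\cP(\wt AM)\}\circ D,\qquad B=\wt B+(1-\cP\wt B)\circ D.
\]
The two equalities hold exactly. The corrections are uniformly small, so positivity and the strict inequalities are preserved. \hfill$\square$

\medskip
From now on $\ell$, $A$ and $B$ are fixed, and constants may depend on them.

\begin{lem}
\label{lem:weight}
For each $n\ge1$ there are even polynomials $K^+,K^-\ge0$, of degree at most $C_22^{n\ell}$, such that
\[
\int(K^+-K^-)Q_l=\int UQ_l\quad\text{for all }l\ge0,\qquad
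\max_{l\le n\ell}\|K^\pm M_l\|\lesssim n\Lambda^{n/2}.
\]
\end{lem}

\noindent\textbf{Proof.}
Let $U_0=U$ and $U_{k+1}=\cP(MU_k)=\lambda_1^{-\ell}\cL_1^\ell U_k$. These are even polynomials of bounded degree, and $0\le U_k\lesssim h_1$. Put
\[
z_k=U_k-A\cdot U_{k+1}\circ D,\qquad A_k=\prod_{s<k}A\circ D^s,
\]
with empty products equal to one. The $z_k$ are uniformly bounded and have bounded degree. Since $\cP(AM)=1$, we have $\cP(Mz_k)=0$ and $\cP^k(A_kM_{k\ell})=1$. By telescoping,
\begin{equation}
\label{eq:tel}
U=\sum_{k<n}A_k\cdot z_k\circ D^k+A_n\cdot U_n\circ D^n.
\end{equation}

Choose an integer $r\ge1$, independent of $k$ and $n$, such that
\[
\deg(A_k\cdot z_k\circ D^k\cdot Q_l)<2^{(k+r)\ell}\quad\text{for all }l<(k+1)\ell.
\]
This is possible because each of the three factors has degree $O(2^{k\ell})$. Let $B_k=\prod_{s=k+r}^{n-1}B\circ D^s$, and define
\[
K=\sum_{k<n}A_k\cdot z_k\circ D^k\cdot B_k+A_n\cdot U_n\circ D^n.
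\]

\emph{Unbiasedness.} By (\ref{eq:tel}), it is enough to show that inserting $B_k$ does not change the integral of $A_k\cdot z_k\circ D^k\cdot Q_l$.

If $l<(k+1)\ell$, then $\cP^{k+r}$ maps this polynomial to its mean. The factor $B_k$ is a function of $D^{k+r}\omega$, and it has mean one because $\cP B=1$. So the integral is unchanged.

If $l\ge(k+1)\ell$, then $Q_l=M_{k\ell}\cdot M\circ D^k\cdot Q_{l-(k+1)\ell}\circ D^{k+1}$. We have
\[
\cP^{k+1}\{A_kM_{k\ell}\cdot(Mz_k)\circ D^k\}=\cP(Mz_k)=0.
\]
The remaining factors, including $B_k$, are functions of $D^{k+1}\omega$. So the integral is zero both with and without $B_k$.

\emph{Size.} Take $K^-=C\sum_{k<n}A_kB_k$ with $C\ge\sup_k\max|z_k|$, and $K^+=K+K^-$. Both are non-negative and have degree $O(2^{n\ell})$. Both are $\lesssim\sum_{k\le n}A_kB_k$, where $B_n=1$.

For $k,j\le n$, the function $(A_kB_kM_{j\ell})^2$ has the form $\prod_{s<n}f_s\circ D^s$. For $s<k$, $f_s$ is $A^2$ or $A^2M^2$. For $s\ge k+r$, it is $B^2$ or $B^2M^2$. For the remaining values of $s$, of which there are at most $r$, it is $1$ or $M^2$. Integrating out one factor at a time and using Lemma \ref{lem:block},
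\[
\int(A_kB_kM_{j\ell})^2\le\prod_{s<n}\max\cP f_s\lesssim\Lambda^n.
\]
Finally $M_l\lesssim M_{\ell\lfloor l/\ell\rfloor}$, which gives the bound for all $l\le n\ell$. \hfill$\square$

\medskip
We now define the test. Let $n$ be the largest integer with $C_22^{n\ell}+N\le T/12$, so that $2^{n\ell}\asymp T$. By the Fej\'er--Riesz theorem, $K^+\Delta$ and $K^-\Delta$ are the squared gains of real filters of length at most $T/12+1$. Apply both filters to a stretch of $\lfloor T/6\rfloor$ observations, keeping only the outputs that use no other data. Let $\wh\beta$ be the mean square of the first output minus the mean square of the second.

Suppose the stretch is stationary with spectrum $S$. By Lemma \ref{lem:weight} and (\ref{eq:mix}),
\[
\E\wh\beta=\int(K^+-K^-)\Delta f_S=\beta(S).
\]
Each output is a stationary Gaussian sequence of length $\asymp T$ with spectral density $K^\pm\Delta f_S$. Lemmas \ref{lem:trunc} and \ref{lem:weight} therefore give, uniformly in $S$,
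\[
\var\,\wh\beta\lesssim\frac1T\sum_\pm\sum_{|k|<T}\big|\wh{K^\pm\Delta f_S}(k)\big|^2
\lesssim\beta(S)^2\,\frac{n^2\Lambda^n}{T}\lesssim\beta(S)^2\,T^{\chi+2\epsilon-1}\log^2T.
\]
The relative error of $\wh\beta$ is thus $o_P(T^{-\gamma})$, uniformly.

Compute $\wh\beta^-$ and $\wh\beta^+$ from the first and last $\lfloor T/6\rfloor$ observations. Each of these stretches is stationary under both hypotheses. Reject when
\[
|\wh\beta^+-\wh\beta^-|>\tfrac12T^{-\gamma}\max\{|\wh\beta^-|,|\wh\beta^+|\}.
\]
Both error probabilities tend to zero uniformly. \hfill$\square$

\section{The proof of Theorem \ref{thm:const}}

\emph{The constant.} The sum $\sum_k\rho(k)^2$ is the squared norm of $F_if_S/\beta(S)$. This function is a convex combination of the densities $p_{ij}=F_iF_j/\int F_iF_j$, so it suffices to maximise $\|p_{ij}\|^2$ over $j$.

For Haar, $F_j(\omega)=2^{2-j}\sin^4(2^{j-2}\omega)/\sin^2(\omega/2)$. Hence $p_{ij}$ is proportional to $H(\omega)^2\sin^4(2^{j-2}\omega)$, where $H(\omega)=|1+e^{\mathrm i\omega}+\cdots+e^{\mathrm i(n-1)\omega}|^2$ and $n=2^{i-1}$. Let $x_k$ and $y_k$ be the Fourier coefficients of $H^2$ and $H^4$ at $kn$. They are non-negative, with $x_k=0$ for $k\ge2$ and $y_k=0$ for $k\ge4$. Expanding powers of $(1-z^n)/(1-z)$ gives
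\[
x_0=\frac{2n^3+n}3,\qquad x_1=\frac{n^3-n}6,\qquad
y_k=\sum_{l=0}^{3-k}(-1)^l\binom8l\binom{(4-k-l)n+3}{7}.
\]
In particular, $y_0=(151n^7+70n^5+49n^3+45n)/315$. We also have
\begin{align*}
16\sin^4(x/2)&=6-8\cos x+2\cos2x,\\
256\sin^8(x/2)&=70-112\cos x+56\cos2x-16\cos3x+2\cos4x.
\end{align*}

For $j\ge i+2$ these give $\|p_{ij}\|^2=70y_0/(36x_0^2)=\kappa_i$. For $j=i+1$ they give $(70y_0-112y_2)/(36x_0^2)\le\kappa_i$. For $j=i$ they give
\[
\frac{70y_0-112y_1+56y_2-16y_3}{(6x_0-8x_1)^2}=\frac{3(442n^6+868n^4+1078n^2+1287)}{70n(4n^2+5)^2}.
\]
This equals $\kappa_1$ when $n=1$, and it is at most $6n/5$ when $n\ge2$. Comparing coefficients shows that $3n/2\le\kappa_i\le5n/2$. Thus $\|p_{ii}\|^2\le\kappa_i$, and $\kappa_i$ increases with $i$. For $j<i$, the symmetry $p_{ij}=p_{ji}$ now gives $\|p_{ij}\|^2\le\kappa_j\le\kappa_i$.

\emph{The limit.} Take any sequence $S^{(T)}\in\cS$. By (\ref{eq:fourth}) with $v\le\kappa_i$, the linear interpolations of $b/T\mapsto Z_b/\sqrt T$ are tight in $C[0,1]$, with bounded fourth moments. For Haar, $Q_l=V(2^l\cdot)$, so the $p_{ij}$ are bounded uniformly in $j$ by (\ref{eq:orders}). The matrices $(\rho(s-t))$ therefore have bounded operator norm. It follows that any fixed linear combination of values of the interpolated process is a centred Gaussian quadratic form with eigenvalues $O(T^{-1/2})$. Such forms are asymptotically normal along any subsequence on which their variances converge. Hence every subsequential limit $Z$ is a centred Gaussian process.

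The matrix $(2\rho(s-t)^2)$ has row sums, and hence operator norm, at most $2\kappa_i$. So the covariance of $Z$ is dominated, as a quadratic form, by that of $\sqrt{2\kappa_i}$ times a Brownian motion. Along the subsequence, $R_T$ converges in law to
\[
\sup_{u\le s\le1-u}\frac{|Z(s)-sZ(1)|}{\sqrt{s(1-s)}},
\]
which is a continuous seminorm of $Z$. By the inequality of Anderson (1955), enlarging the covariance of a centred Gaussian vector cannot increase the probability of a symmetric convex set. The limit is thus stochastically smaller than the corresponding Brownian functional. That functional has a continuous distribution, which proves the upper bound.

For $S=e_{i+2}$, the sequence $I_t/\beta$ is stationary and finitely dependent, with long-run variance $2\kappa_i$. Then $Z$ is exactly $\sqrt{2\kappa_i}$ times a Brownian motion, and the bound is attained. \hfill$\square$

\section{The proof of Proposition \ref{prop:daub}}

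Use the variable $y=\sin^2(\omega/2)$. The two preimages of a point with coordinate $Y$ have coordinates $y$ and $1-y$, where $Y=4y(1-y)$.

For $N=2$, $w=1+2y$, and
\[
\cL_11=2,\qquad 2\cL_21=10-2Y,\qquad 2\cL_2y=9-5Y.
\]
Thus $\lambda_1=2$. The operator $2\cL_2$ has the eigenvalue $(5+3\sqrt{17})/2$, with eigenfunction $1-\frac{5-\sqrt{17}}6y$, which is positive on $[0,1]$. So $\lambda_2=(5+3\sqrt{17})/4$.

For general $N$, let $w_*=P_N(3/4)=w(\pm2\pi/3)$. Doubling exchanges the points $\pm2\pi/3$. Evaluating $\cL_qh_q=\lambda_qh_q$ at both points and multiplying gives $2\lambda_q\ge w_*^q$ for $q=1,2$. In particular,
\begin{equation}
\label{eq:cycle}
\ts\ge\tfrac12-\log_2(2\lambda_1/w_*).
\end{equation}

For $N=5$ we have $w_*=6413/128$, and direct expansion gives
\[
2\cL_1(9-5y)=513-252.5Y-52.5Y^2\le58(9-5Y).
\]
The inequality holds because the difference, $9-37.5Y+52.5Y^2$, has negative discriminant. Hence $2\lambda_1\le58$, and (\ref{eq:cycle}) gives $\ts>0.288$.

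For large $N$, let $s_p$ be the supremum of those $t$ for which $|\wh\phi(\xi)|^p(1+|\xi|)^{pt}$ is integrable on $\mathbb R$. Lau and Sun (2000) proved that, for each $0<p<\infty$, there is a $C_p$ independent of $N$ with
\[
N-\tfrac12\log_2w_*-C_p/N\le s_p\le N-\tfrac12\log_2w_*.
\]
We recall the standard passage from $s_p$ to $\lambda_q$, where $p=2q$. Here the hidden constants may depend on $N$. We have $|\wh\phi(2^n\omega)|^2=\Phi_n(\omega)|\wh\phi(\omega)|^2$, and $\wh\phi$ has no zero on $[-\pi,\pi]$. So (\ref{eq:fact}) gives
\[
W_n(\omega)\Delta(2^n\omega)\lesssim|2^n\omega|^{2N}|\wh\phi(2^n\omega)|^2,\qquad|\omega|\le\pi.
\]
Raise this to the power $q$ and integrate. By (\ref{eq:dist}), the factor $\Delta(2^n\omega)^q$ changes the left side only by a bounded ratio. Thus $\int W_n^q\lesssim2^{-n}2^{np(N-t)}$ for every $t<s_p$, and
\[
2\lambda_q\le2^{p(N-s_p)}\le w_*^q\,2^{pC_p/N}.
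\]
With $q=1$, (\ref{eq:cycle}) and Theorem \ref{thm:haar} give $\ts=1/2-O(1/N)$. With $q\in(0,1)$ fixed, the bound $2\lambda_1\ge w_*$ gives $\chi\ge1-q-pC_p/N$. Letting $N\to\infty$ and then $q\to0$ shows that $\chi\to1$. \hfill$\square$

\section*{References}

\begin{description}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} \textbf{6}, 170--176.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} \textbf{8}, 233--248.
\item Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} \textbf{23}, 493--507.
\item Cho, H. and Fryzlewicz, P. (2012). Multiscale and multilevel technique for consistent segmentation of nonstationary time series. \emph{Statist. Sinica} \textbf{22}, 207--229. arXiv:1611.09727.
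\item Cho, H. and Fryzlewicz, P. (2015). Multiple-change-point detection for high dimensional time series via sparsified binary segmentation. \emph{J. Roy. Statist. Soc. B} \textbf{77}, 475--507.
\item Cohen, A. and Daubechies, I. (1996). A new technique to estimate the regularity of refinable functions. \emph{Rev. Mat. Iberoamericana} \textbf{12}, 527--591.
\item Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd edition. Springer.
\item Fan, A. H. and Lau, K.-S. (1998). Asymptotic behavior of multiperiodic functions $G(x)=\prod_{n\ge1}g(x/2^n)$. \emph{J. Fourier Anal. Appl.} \textbf{4}, 129--150.
\item Herv\'e, L. (1995). Construction et r\'egularit\'e des fonctions d'\'echelle. \emph{SIAM J. Math. Anal.} \textbf{26}, 1361--1385.
\item Incl\'an, C. and Tiao, G. C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. \emph{J. Amer. Statist. Assoc.} \textbf{89}, 913--923.
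\item Keane, M. (1972). Strongly mixing $g$-measures. \emph{Invent. Math.} \textbf{16}, 309--324.
\item Korkas, K. K. and Fryzlewicz, P. (2017). Multiple change-point detection for non-stationary time series using wild binary segmentation. \emph{Statist. Sinica} \textbf{27}, 287--311.
\item Kouamo, O., Moulines, E. and Roueff, F. (2010). Testing for homogeneity of variance in the wavelet domain. In \emph{Dependence in Probability and Statistics}. Springer. arXiv:1106.1266.
\item Lau, K.-S. and Sun, Q. (2000). Asymptotic regularity of Daubechies' scaling functions. \emph{Proc. Amer. Math. Soc.} \textbf{128}, 1087--1095.
\item Nason, G. P., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. \emph{J. Roy. Statist. Soc. B} \textbf{62}, 271--292.
\item Nielsen, M. (2026). Mean size and Schauder-basis properties of Daubechies wavelet packets. arXiv:2609.32904.
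\item Parry, W. and Pollicott, M. (1990). Zeta functions and the periodic orbit structure of hyperbolic dynamics. \emph{Ast\'erisque} \textbf{187--188}.
\item Percival, D. B. (1995). On estimation of the wavelet variance. \emph{Biometrika} \textbf{82}, 619--631.
\end{description}

\end{document}
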